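\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[title]{appendix}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SQ}{\mathrm{SQ}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Average-Case Optimality of $L^1$ Sampling\\
in Quantum-Inspired Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum-inspired algorithms depend on two subroutines, inner product estimation and
sampling from a linear combination of vectors. The main result of Cha, Jeong and Lee is
that, among the $L^p$ data structures, $p=1$ is best on average for both. The first half
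of this result is an instance of the Cauchy--Schwarz inequality. The second half rests on
a limit law: for $n$ random vectors in $\R^m$, rejection sampling takes about $n^{p/2}$
rounds, with an explicit constant. We give a short and complete proof of this law.
Discarding coordinates can only increase the mean error of the two averages involved, so
it suffices to treat a fixed number of coordinates, where the ordinary central limit
theorem applies. The proof needs no variance estimate for these averages, no truncation,
and no Rosenthal-type inequality, and it assumes only the moments that appear in the
limit. We also derive the comparison of average costs, which convergence in probability
alone does not give.
\end{abstract}

\section{Introduction}

Several quantum machine learning algorithms owe their apparent exponential speedup to the
way their input is supplied. When a classical algorithm may sample the entries of its
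input with probabilities proportional to their squares, it can often match the quantum
running time up to a polynomial \citep{tang2019,chia2022}. Two subroutines do much of the
work in these algorithms: \textit{inner product estimation} and \textit{sampling from a
linear combination of vectors}.

A classical algorithm is free to use a power other than the square. \citet{cha2025},
hereafter CJL, analyzed both subroutines for the data structure $\SQ_p$, which samples
according to $p$-th powers. Their main result has two parts.
\begin{itemize}
\item \textit{If the entries of the queried vector have equal second moments, then $\SQ_1$
gives the inner product estimator of least average variance} (CJL, Observation 2).
\item \textit{For i.i.d.\ zero mean data, one sample from a linear combination of $n$
vectors takes about $n^{p/2}$ rounds. Hence $\SQ_1$ is again best, and it saves a factor of
order $\sqrt n$ over $\SQ_2$} (CJL, Observations 7 and 8).
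\end{itemize}

CJL prove the first part by differentiating in $p$. It also follows in one line from the
Cauchy--Schwarz inequality, as is well known in importance sampling
\citep{kahn1953,drineas2006}. The comparison of $L^1$ with $L^2$ sampling access appears in
\citet{guo2023}. We include that line for completeness.

Our contribution concerns the second part. The number of rounds is governed by a ratio of
two averages over the $m$ rows of a matrix. The terms are dependent because they share the
coefficients of the combination, and $m$ and $n$ grow at unrelated rates. CJL study the
variance of each average, using the asymptotic independence of pairs of rows. This is the
standard method for such problems \citep{diaconis1984,sznitman1991}. Their argument passes
from convergence in distribution to convergence of means and variances, a step that needs
an additional uniform integrability estimate. The usual source of that estimate is a
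truncation combined with the Marcinkiewicz--Zygmund or Rosenthal inequality
\citep{gut2005}.

We use convexity in place of all these steps. The triangle inequality reduces both averages
to a fixed number of rows, and two applications of Jensen's inequality give uniform
integrability. Both devices are classical. The first is the simplest case of an inequality
of \citet{marshall1965}, and the second uses symmetrization with Gaussian multipliers
\citep{ledoux1991}. We prove what we need of each and use no result of CJL.

Section~\ref{sec:background} describes the subroutines, and Section~\ref{sec:main} states
the results. Section~\ref{sec:numerics} checks the limiting constant against reported
simulations, and Section~\ref{sec:dfe} treats direct fidelity estimation (DFE).
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} compare the proofs and conclude.
The proofs are in the appendices, and the central one is Appendix~\ref{app:limit}.

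\section{Background}
\label{sec:background}

\subsection{Nomenclature}

We write $\|x\|_p$ for the $L^p$ norm of a vector, $\|x\|=\|x\|_2$, and $A^{(j)}$ for
column $j$ of a matrix $A$. We set $t_+=\max\{t,0\}$ and
$\overline Y_k=(Y_1+\dots+Y_k)/k$. The exponent $p\ge1$ is fixed when limits are taken, as
in CJL, and $m,n\to\infty$ means $\min\{m,n\}\to\infty$.

A family of random variables $Y$ is \textit{uniformly integrable} if
$\sup_Y\E(|Y|-K)_+\to0$ as $K\to\infty$. This property is preserved by domination and by
sums with a fixed number of terms. The proof of the limit law uses three textbook facts
\citep{gut2005}.
\begin{itemize}
\item \textit{Law of large numbers.} If the $Y_i$ are i.i.d.\ and integrable, then
$\E|\overline Y_k-\E Y_1|\to0$.
\item \textit{Central limit theorem.} If the $Y_j\in\R^k$ are i.i.d.\ with mean zero and
covariance $\Sigma$, then $\sqrt n\,\overline Y_n$ converges in distribution to
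$\mathcal N(0,\Sigma)$.
\item If a uniformly integrable sequence converges in distribution, then its expectations
converge to the expectation of the limit.
\end{itemize}

\subsection{$\SQ_p$ data structure}

For $x\neq0$, let $\mathcal D^{(p)}_x(i)=|x_i|^p/\|x\|_p^p$. The structure $\SQ_p(x)$ is a
binary tree of partial sums of the $|x_i|^p$. It returns entries of $x$, the norm
$\|x\|_p$, and samples from $\mathcal D^{(p)}_x$. For a matrix, $\SQ_p(A)$ provides this
access to every column. The two subroutines below are due to \citet{tang2019} for $p=2$ and
to CJL for general $p$.

\subsection{Inner product estimation with $\SQ_p$}

Let $P$ be a probability distribution with the same support as $x$. Draw $i\sim P$ and
return $X_P=x_iy_i/P(i)$. Then
\begin{equation}
\label{eq:variance}
\E X_P=\langle x,y\rangle,\qquad
\Var X_P=\sum_{i:\,x_i\ne0}\frac{x_i^2y_i^2}{P(i)}-\langle x,y\rangle^2 .
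\end{equation}
The average of $N$ draws has mean squared error $\Var X_P/N$, so the variance measures the
sample efficiency. With $\SQ_p(x)$ one takes $P=\mathcal D^{(p)}_x$.

\subsection{Sampling from a linear combination of vectors with $\SQ_p$}

Let $A\in\R^{m\times n}$ and $x\in\R^n$ satisfy $Ax\ne0$, and put
\begin{equation*}
M(p)=n^{p-1}\,\frac{\sum_{i,j}|x_jA_{ij}|^p}{\|Ax\|_p^p}.
\end{equation*}
One round of the sampler draws $j$ with probability proportional to
$\|x_jA^{(j)}\|_p^p$, draws $i\sim\mathcal D^{(p)}_{A^{(j)}}$, and accepts $i$ with
probability
\begin{equation*}
\frac{|\sum_jx_jA_{ij}|^p}{n^{p-1}\sum_j|x_jA_{ij}|^p},
\end{equation*}
which is at most $1$ by convexity. A round uses $O(n)$ queries and outputs $i$ with
probability $\mathcal D^{(p)}_{Ax}(i)/M(p)$. Thus the accepted index has distribution
$\mathcal D^{(p)}_{Ax}$, and the expected number of rounds is $M(p)$.

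If $Ax=0$, there is nothing to sample and we set $M(p)=0$. This event has probability zero
when the entries are independent and have densities.

\section{Optimality of $L^1$ sample access}
\label{sec:main}

\subsection{Inner product estimation}

The classical argument compares $\SQ_1$ with every sampling distribution at once. It gives
Observations 2 and 3 of CJL.

\begin{observation}
\label{obs:inner}
Fix $x\ne0$, and let $y$ be random with $\E y_i^2=\upsilon\in(0,\infty)$ for all $i$. Then
$P=\mathcal D^{(1)}_x$ is the unique minimizer of $\E_y\Var X_P$. If the entries of both
$x$ and $y$ are i.i.d.\ zero mean Gaussian (respectively, uniform) variables, then the
average variance for $\SQ_2$ is $\pi/2$ (respectively, $4/3$) times that for $\SQ_1$.
\end{observation}

\noindent\textit{Proof.} Given in Appendix~\ref{app:inner}.

\subsection{Sampling from a linear combination of vectors}

If the columns of $A$ have disjoint supports and $Ax\neq0$, then $M(p)=n^{p-1}$ by
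definition, so $\SQ_1$ saves a factor of $n$ over $\SQ_2$. The substantial case is that of
dense data.

Assume that $A$ has i.i.d.\ zero mean entries, that $x$ has i.i.d.\ entries, and that $A$
and $x$ are independent. Define
\begin{equation*}
\xi=x_1A_{11},\qquad \tau^2=\E\xi^2,\qquad \mu_p=\E|\xi|^p,\qquad
\nu_p=\E_{G\sim\mathcal N(0,\tau^2)}|G|^p
=\frac{\tau^p\,2^{p/2}\,\Gamma(\frac{p+1}{2})}{\sqrt\pi}.
\end{equation*}

\begin{observation}[Limit law]
\label{obs:limit}
Let $p\ge1$, and suppose that $0<\tau<\infty$ and $\mu_p<\infty$. Then
\begin{equation*}
\frac{M(p)}{n^{p/2}}\longrightarrow\frac{\mu_p}{\nu_p}
\quad\text{in probability as } m,n\to\infty .
\end{equation*}
\end{observation}

\noindent\textit{Proof.} Given in Appendix~\ref{app:limit}.
\medskip

When the entries of $A$ and $x$ share a distribution $f$, we have $\tau^2=\sigma_f^4$,
$\mu_p=\mu_{f,p}^2$ and $\nu_p=\tilde\mu_{f,p}$ in the notation of CJL. This case is their
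Observation 7. Our moment hypothesis says only that their limit is defined.

The proof is built on one inequality. Suppose $Y_1,\dots,Y_m$ are integrable and
\textit{exchangeable}, meaning that permuting them preserves their joint distribution. Then
\begin{equation}
\label{eq:rows}
\E|\overline Y_m-a|\le\E|\overline Y_k-a|\qquad(1\le k\le m,\ a\in\R).
\end{equation}
Indeed, $\overline Y_m$ is the mean of the averages over all $k$-element subsets, and each
of these is distributed as $\overline Y_k$. So \eqref{eq:rows} is the triangle inequality.

By Observation~\ref{obs:limit}, $\SQ_1$ is faster than $\SQ_p$ by a factor of order
$n^{(p-1)/2}$ with probability tending to one. CJL infer their Observation 8 directly from
this. That statement speaks of the \emph{average} over $A$ and $x$, so we also prove it for
expectations.

\begin{observation}
\label{obs:average}
Let $p>1$. Under the hypotheses of Observation~\ref{obs:limit}, there is a constant $C$,
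independent of $m$ and $n$, such that for all sufficiently large $m$ and $n$,
\begin{equation*}
\E M(1)\le C\,n^{(1-p)/2}\,\E M(p),
\end{equation*}
where the expectations take values in $[0,\infty]$. In particular, $\E M(1)\le\E M(p)$ for
large $m$ and $n$, and $\E M(1)\le Cn^{-1/2}\,\E M(2)$ in the case $p=2$.
\end{observation}

\noindent\textit{Proof.} Given in Appendix~\ref{app:average}.

\begin{remark}
The limit law does not extend to expectations, even for bounded entries with a density. Let
every entry be distributed as $\pm(1+e^{-1/T})$, with a fair sign and $T$ uniform on
$(0,1)$, and let $n$ be even. For $0<u<1$, with probability at least $(u/2)^{(m+1)n}$,
every $T$ is below $u$, the vector $x$ is positive, and the signs in each row of $A$
alternate. On this event $M(1)\ge e^{1/u}/3$ almost surely. Letting $u\to0$ gives
$\E M(1)=\infty$. This is why Observation~\ref{obs:average} needs its own argument and
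must allow infinite values.
\end{remark}

\section{Comparison with numerical simulations}
\label{sec:numerics}

Observation~\ref{obs:limit} allows $A$ and $x$ to have different distributions, a case that
CJL examine numerically. For standard Gaussian $x$, it gives
\begin{equation*}
\frac{M(2)}{\sqrt n\,M(1)}\longrightarrow\frac{(\E A_{11}^2)^{1/2}}{\E|A_{11}|}
\quad\text{in probability.}
\end{equation*}
For zero mean Gaussian, uniform and Laplace entries of $A$, the limit is $\sqrt{\pi/2}$,
$2/\sqrt3$ and $\sqrt2$. At $n=4096$ the predicted values of $M(2)/M(1)$ are $80.2$,
$73.9$ and $90.5$. Table 2 of CJL reports $80.3$, $74.0$ and $90.6$.

\section{Applications to DFE}
\label{sec:dfe}

DFE estimates $\tr(\rho\sigma)$ from Pauli measurements on an unknown $n$-qubit state
$\sigma$, where $\rho$ is a known pure state \citep{flammia2011}. Let $W_k$ range over the
Pauli operators, and put
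\begin{equation*}
d=2^n,\qquad r_k=\tr(\rho W_k),\qquad \Lambda=\frac1d\sum_k|r_k| .
\end{equation*}
The state $\rho$ is \textit{well-conditioned with parameter $\alpha$} if every nonzero
$|r_k|$ is at least $\alpha$. For such states, the $\SQ_2$ bound on the number of
measurements has leading term $2\log(2/\delta)/(\alpha^2\epsilon^2)$. CJL show that the
$\SQ_1$ bound is asymptotically no larger, and that it is smaller by a factor of $4$ for
the W state, where $\alpha=1/n$.

Both claims follow from the next statement. Its estimator and the scaling with $\Lambda^2$
are known \citep{guo2023,fawzi2024}. We record it because \eqref{eq:rows} also gives the
bound for the W state.

\begin{proposition}
\label{prop:dfe}
With $L^1$ sampling, $\lceil2\Lambda^2\log(2/\delta)/\epsilon^2\rceil$ Pauli measurements
suffice to estimate $\tr(\rho\sigma)$ within $\epsilon$ with probability at least
$1-\delta$. Moreover, $\Lambda\le1/\alpha$ for a well-conditioned state, and
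$\Lambda\le n/2$ for the W state on $n\ge2$ qubits.
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:dfe}.

\section{Discussion}
\label{sec:discussion}

The original proof of the limit law treats the numerator and denominator of $M(p)$ by
different methods. For the numerator it computes an exact variance from a formula for
products, which requires moments of order $2p$. For the denominator it computes
covariances, identifies a bivariate Gaussian limit, and then needs the mean and variance of
$p$-th powers to converge. In Appendix~\ref{app:limit}, inequality \eqref{eq:rows} handles
both: we keep one row for the numerator and $k$ rows for the denominator. The $p$-th powers
are never squared, so moments of order $2p$ are not needed.

The only other ingredient is Lemma~\ref{lem:ui}. Its conclusion belongs to the classical
theory of moment convergence in the central limit theorem \citep{vonbahr1965,gut2005}, and
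we prove it in one chain of inequalities. For $p<2$ the limit law does not even need this
lemma, because a bounded second moment already makes the $p$-th powers uniformly
integrable.

As CJL point out, samplers with different $p$ have different output distributions.
Observations~\ref{obs:limit} and~\ref{obs:average} compare only their costs.

\section{Conclusion}
\label{sec:conclusion}

The advantage of $L^1$ sample access has an elementary explanation for both subroutines.
For inner products it is the Cauchy--Schwarz inequality. For linear combinations it is the
central limit theorem in a fixed dimension, which suffices because adding rows cannot
increase the mean error of an average.

\begin{appendices}

\section{Proof of Observation~\ref{obs:inner}}
\label{app:inner}

\begin{proof}
All sums run over the support of $x$. By \eqref{eq:variance},
$\E_y\Var X_P=\upsilon\sum_ix_i^2/P(i)-\E_y\langle x,y\rangle^2$, and the last term does
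not involve $P$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_i\frac{x_i^2}{P(i)}=\sum_i\frac{x_i^2}{P(i)}\sum_iP(i)\ge\|x\|_1^2,
\end{equation*}
with equality exactly when $P(i)$ is proportional to $|x_i|$.

For the second claim, take $P=\mathcal D^{(p)}_x$ with $p\in\{1,2\}$ and average over
$x\in\R^n$ as well. The result is
\begin{equation*}
\upsilon\,\E\sum_{i,j}|x_i|^{2-p}|x_j|^p-n\upsilon^2
=\upsilon\,n(n-1)\,\E|x_1|^{2-p}\,\E|x_1|^p .
\end{equation*}
The value at $p=2$ is $\E x_1^2/(\E|x_1|)^2$ times the value at $p=1$. This factor is
$\pi/2$ for Gaussian entries and $4/3$ for uniform entries.
\end{proof}

\section{Proof of Observation~\ref{obs:limit}}
\label{app:limit}

We begin with uniform integrability.

\begin{lemma}
\label{lem:ui}
Let $q\ge2$, and let $X_1,X_2,\dots$ be i.i.d.\ with $\E X_1=0$ and $\E|X_1|^q<\infty$. The
variables $|\sum_{j=1}^n\theta_jX_j|^q$, over all $n$ and all $\theta\in\R^n$ with
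$\|\theta\|=1$, are uniformly integrable.
\end{lemma}

\begin{proof}
The function $\varphi(t)=(|t|^q-K)_+$ is convex in $t$, and it is also a convex function of
$t^2$. Take copies $X_j'$ of the $X_j$ and standard Gaussians $g,g_1,g_2,\dots$, with all
variables independent, and put $D_j=(X_j-X_j')/\E|g|$. Then
$X_j=\E\big[\,|g_j|D_j\,\big|\,X_1,\dots,X_n\big]$. Since $D_j$ is symmetric, $|g_j|D_j$ is
distributed as $g_jD_j$. Hence
\begin{equation*}
\E\varphi\Big(\sum_j\theta_jX_j\Big)
\le\E\varphi\Big(\sum_j\theta_jg_jD_j\Big)
=\E\varphi\Big(g\sqrt{\textstyle\sum_j\theta_j^2D_j^2}\Big)
\le\sum_j\theta_j^2\,\E\varphi(gD_j)=\E\varphi(gD_1).
\end{equation*}
The first step is the conditional Jensen inequality. The second holds because the sum is
Gaussian given the $D_j$. The third is convexity in $t^2$. The right side does not depend
on $n$ or $\theta$, and it tends to $0$ as $K\to\infty$ because $\E|gD_1|^q<\infty$.
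\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:limit}]
For each row $i$, put
\begin{equation*}
U_i=\frac1n\sum_{j=1}^n|x_jA_{ij}|^p,\qquad
V_i=\Big|\frac1{\sqrt n}\sum_{j=1}^nx_jA_{ij}\Big|^p .
\end{equation*}
Then $M(p)/n^{p/2}=\overline U_m/\overline V_m$ whenever $\overline V_m>0$. Since
$\nu_p>0$, it is enough to show that $\overline U_m\to\mu_p$ and $\overline V_m\to\nu_p$ in
mean. Permuting the rows of $A$ preserves the distribution of $(A,x)$, so \eqref{eq:rows}
applies to both averages.

For the numerator, keep one row. By \eqref{eq:rows} and the law of large numbers,
\begin{equation*}
\E|\overline U_m-\mu_p|\le\E|U_1-\mu_p|\longrightarrow0\qquad(n\to\infty).
\end{equation*}

For the denominator, keep $k$ rows, with $k$ fixed. The vectors $x_j(A_{1j},\dots,A_{kj})$
are i.i.d.\ with mean zero and covariance $\tau^2I_k$. By the central limit theorem,
$\overline V_k$ converges in distribution to $\frac1k\sum_{i=1}^k|G_i|^p$, where the $G_i$
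are i.i.d.\ $\mathcal N(0,\tau^2)$. Apply Lemma~\ref{lem:ui} with $X_j=x_jA_{ij}$,
$\theta_j=n^{-1/2}$ and $q=\max\{p,2\}$. As $|t|^p\le1+|t|^q$, each $V_i$ is uniformly
integrable over $n$, and hence so is $|\overline V_k-\nu_p|$. Therefore \eqref{eq:rows}
gives
\begin{equation*}
\limsup_{m,n\to\infty}\E|\overline V_m-\nu_p|
\le\lim_{n\to\infty}\E|\overline V_k-\nu_p|
=\E\Big|\frac1k\sum_{i=1}^k|G_i|^p-\nu_p\Big| .
\end{equation*}
The right side tends to $0$ as $k\to\infty$, by the law of large numbers.
\end{proof}

\section{Proof of Observation~\ref{obs:average}}
\label{app:average}

\begin{proof}
We first show that instances that are very costly for $\SQ_1$ are costlier still for
$\SQ_p$. Convexity gives
$\sum_{i,j}|x_jA_{ij}|^p\ge(mn)^{1-p}(\sum_{i,j}|x_jA_{ij}|)^p$, and
$\|Ax\|_p\le\|Ax\|_1$. Thus $M(p)\ge m^{1-p}M(1)^p$. If $M(1)\ge m\sqrt n$, this gives
$M(p)\ge n^{(p-1)/2}M(1)$. So in every case
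\begin{equation}
\label{eq:split}
M(1)\le\min\{M(1),m\sqrt n\}+n^{(1-p)/2}M(p).
\end{equation}

Next we bound the expectation of the minimum. Rescaling $A$ does not change $M$, so assume
$\E A_{11}^2=1$. By Lemma~\ref{lem:ui} with $q=2$, there is $K>0$ such that
$\E(S^2-K)_+\le1/2$ for every $S=\sum_j\theta_jA_{1j}$ with $\|\theta\|=1$. Since
$\E S^2=1$ and $S^2\le\sqrt K\,|S|+(S^2-K)_+$, we get $\E|S|\ge2c$ with $c=1/(4\sqrt K)$.

Given $x\ne0$, the quantity $\|Ax\|_1/(m\|x\|)$ is therefore an average of $m$ i.i.d.\
variables with mean at least $2c$ and variance at most $1$. By Chebyshev's inequality, it
is below $c$ with probability at most $1/(c^2m)$. Bound the minimum by $m\sqrt n$ on that
event and by $M(1)$ elsewhere. Using $\E|A_{11}|\le1$ and $\|x\|_1\le\sqrt n\,\|x\|$, we
obtain
\begin{equation*}
\E\big[\min\{M(1),m\sqrt n\}\,\big|\,x\big]
\le\frac{m\sqrt n}{c^2m}+\frac{m\|x\|_1\,\E|A_{11}|}{c\,m\|x\|}
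\le(c^{-2}+c^{-1})\sqrt n .
\end{equation*}
The final bound also holds for $x=0$, where $M(1)=0$. Now \eqref{eq:split} yields
\begin{equation*}
\E M(1)\le(c^{-2}+c^{-1})\sqrt n+n^{(1-p)/2}\,\E M(p).
\end{equation*}
By Observation~\ref{obs:limit} and nonnegativity, $\E M(p)\ge\mu_pn^{p/2}/(2\nu_p)$ for
large $m$ and $n$. The claim follows with $C=1+2(c^{-2}+c^{-1})\nu_p/\mu_p$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dfe}}
\label{app:dfe}

\begin{proof}
Draw $k$ with probability $|r_k|/(d\Lambda)$, measure $W_k$ once on $\sigma$, and multiply
the outcome $\pm1$ by $\Lambda\sgn(r_k)$. The result lies in $[-\Lambda,\Lambda]$ and has
mean $d^{-1}\sum_kr_k\tr(\sigma W_k)=\tr(\rho\sigma)$. By the inequality of
\citet{hoeffding1963}, the average of $N$ independent such variables deviates from its mean
by $\epsilon$ or more with probability at most $2\exp(-N\epsilon^2/(2\Lambda^2))$. This
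proves the first claim.

For a well-conditioned state, $|r_k|\le r_k^2/\alpha$ for every $k$. Purity gives
$\sum_kr_k^2=d$, so $\Lambda\le1/\alpha$.

The W state is the equal superposition of the $n$ basis states of Hamming weight one. Its
coefficients are as follows \citep{flammia2011}. A string of $I$'s and $Z$'s with $w$
factors $Z$ has $r_k=(n-2w)/n$. Each of the $\binom n2d/2$ strings with $XX$ or $YY$ on one
pair of qubits and $I$ or $Z$ elsewhere has $r_k=2/n$. All other coefficients vanish. With
independent fair signs $s_1,\dots,s_n$, inequality \eqref{eq:rows} gives
\begin{equation*}
\Lambda=\E|\overline s_n|+\frac{n-1}2\le\E|\overline s_2|+\frac{n-1}2=\frac n2 .\qedhere
\end{equation*}
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Cha et~al.(2025)]{cha2025}
Cha, H., Jeong, S., \& Lee, J. (2025).
Toward optimizing the expected performance of sampling-based quantum-inspired algorithms.
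arXiv:2501.05184.

\bibitem[Chia et~al.(2022)]{chia2022}
Chia, N.-H., Gily\'en, A., Li, T., Lin, H.-H., Tang, E., \& Wang, C. (2022).
Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum
machine learning. \textit{Journal of the ACM}, 69(5), 1--72.

\bibitem[Diaconis and Freedman(1984)]{diaconis1984}
Diaconis, P., \& Freedman, D. (1984).
Asymptotics of graphical projection pursuit. \textit{Annals of Statistics}, 12(3),
793--815.

\bibitem[Drineas et~al.(2006)]{drineas2006}
Drineas, P., Kannan, R., \& Mahoney, M.~W. (2006).
Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\textit{SIAM Journal on Computing}, 36(1), 132--157.

\bibitem[Fawzi et~al.(2024)]{fawzi2024}
Fawzi, O., Oufkir, A., \& Salzmann, R. (2024).
Optimal fidelity estimation from binary measurements for discrete and continuous variable
systems. arXiv:2409.04189.

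\bibitem[Flammia and Liu(2011)]{flammia2011}
Flammia, S.~T., \& Liu, Y.-K. (2011).
Direct fidelity estimation from few Pauli measurements.
\textit{Physical Review Letters}, 106(23), 230501.

\bibitem[Guo et~al.(2023)]{guo2023}
Guo, N., Pan, F., \& Rebentrost, P. (2023).
Estimating properties of a quantum state by importance-sampled operator shadows.
arXiv:2305.09374.

\bibitem[Gut(2005)]{gut2005}
Gut, A. (2005). \textit{Probability: A Graduate Course}. Springer.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\textit{Journal of the American Statistical Association}, 58(301), 13--30.

\bibitem[Kahn and Marshall(1953)]{kahn1953}
Kahn, H., \& Marshall, A.~W. (1953).
Methods of reducing sample size in Monte Carlo computations.
\textit{Journal of the Operations Research Society of America}, 1(5), 263--278.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
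Ledoux, M., \& Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.

\bibitem[Marshall and Proschan(1965)]{marshall1965}
Marshall, A.~W., \& Proschan, F. (1965).
An inequality for convex functions involving majorization.
\textit{Journal of Mathematical Analysis and Applications}, 12, 87--90.

\bibitem[Sznitman(1991)]{sznitman1991}
Sznitman, A.-S. (1991).
Topics in propagation of chaos. In \textit{\'Ecole d'\'Et\'e de Probabilit\'es de
Saint-Flour XIX}, Lecture Notes in Mathematics 1464, 165--251. Springer.

\bibitem[Tang(2019)]{tang2019}
Tang, E. (2019).
A quantum-inspired classical algorithm for recommendation systems.
In \textit{Proceedings of the 51st ACM Symposium on Theory of Computing}, 217--228.

\bibitem[von Bahr(1965)]{vonbahr1965}
von Bahr, B. (1965).
On the convergence of moments in the central limit theorem.
\textit{Annals of Mathematical Statistics}, 36(3), 808--818.

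\end{thebibliography}

\end{document}
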